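\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PP}{\mathsf P}
\newcommand{\QQ}{\mathsf Q}
\newcommand{\EE}{\mathsf E}
\newcommand{\EQ}{\mathsf E_{\mathsf Q}}
\newcommand{\TT}{\mathcal T}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cum}{cum}

\title{Markov Chain Order Tests and the $\chi^2$-divergence of Sparse Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To test whether a Markov chain has order at most $k$, one forms a contingency table for each word of length $k$ and adds up their $\chi^2$ statistics. The classical null theory of this sum needs $k$ fixed and the tables well filled. We remove both requirements. Given the sufficient statistic, the law of the tables is a product of hypergeometric laws times $\det(\Id-KB)$, where $B$ is the matrix of $\chi^2$ residuals and $K$ is a contraction. From this we obtain Berry--Esseen and Bernstein inequalities, of the same form as for independent summands, for every sum of functions of the individual tables. They hold for every chain, order and sample size, without stationarity or mixing, and their constants depend only on the size of the alphabet. For a fixed chain with positive transitions we then find the sharp range of Pearson's statistic. A gamma law with computable parameters approximates its null law up to $k\sim 3\log n/(2h)$, where $h$ is the R\'enyi entropy rate of order three. Beyond that order the statistic is conditionally constant.
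\end{abstract}

\section{Introduction}

Let $\mathbb X=\{X_t\}$ be a process with values in $E=\{1,\dots,m\}$, $m\ge2$. We write $\mathbb X\in\mathcal M_k$ if, after the first $k$ letters, the conditional law of each letter given the past is a fixed function of the $k$ preceding letters. The least such $k$ is the order $\kappa$ of the chain.

The classical tests of $\mathcal M_k$ against $\mathcal M_{k+1}$ are due to M.S.~Bartlett \cite{Bartlett}, P.G.~Hoel \cite{Hoel} and T.W.~Anderson \& L.A.~Goodman \cite{AG}; see also P.~Billingsley \cite{Bill}. For each word $a$ of length $k$, the letter before $a$ is tabulated against the letter after it, and the statistics of these $m^k$ tables are added. P.~Whittle \cite{Whittle} and Goodman \cite{Goodman} found the exact probability of the counts. Goodman deduced that, for a fixed chain and fixed $k$, the tables are asymptotically independent hypergeometric tables. Later work has mostly concerned the consistency of penalized estimators, as in I.~Csisz\'ar \& P.~Shields \cite{CS} and R.~van Handel \cite{vH}.

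A.R.~Baigorri, C.R.~Gon\c{c}alves \& P.A.A.~Resende \cite{BGR} returned to the individual tables, with small samples in mind. They measure local dependency by the $\chi^2$-divergence of one table and global dependency through a weighted sum. They point out that the number of tables grows exponentially with the order, and take the sample size to be correspondingly large. This leaves a basic question: \emph{what is the joint null law of the local divergences when the tables are many and sparse?} The tables are cut from one string, so they are dependent, and for sparse tables the dependence need not vanish.

For multinomial data a sparse theory has long been available (C.~Morris \cite{Morris}). For Markov chains, B.~Prum, F.~Rodolphe \& \'E.~de Turckheim \cite{PRT} proved normality of conditionally centred word counts at fixed order. T.~Majumder, D.~Martin \& S.~Lahiri \cite{MML} allow a growing order, for statistics linear in the counts and under assumptions on return times. For order tests, M.~Papapetrou \& D.~Kugiumtzis \cite{PK} tried normal and gamma approximations, which drift from the simulated law as the order increases, while S.~Pethel \& D.~Hahs \cite{PH} simulate Whittle's law directly. We know of no earlier approximation theorem for these statistics that is uniform in the chain and in the order.

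We prove such a theorem (Theorem~\ref{main}): sums over the tables obey the same Berry--Esseen and Bernstein inequalities as sums of independent variables, with constants depending only on $m$. This covers the Pearson and likelihood ratio statistics, all $f$-divergences, and the weighted sum of \cite{BGR}. We also determine how far the approximation reaches for a fixed chain (Theorem~\ref{range}). The range always includes $k\le(\frac32-\varepsilon)\log_mn$, where the tables can far outnumber the observations.

The starting point is a rewriting of the Whittle--Goodman formula in which the coupling between tables appears as a contraction. We use it to exclude zeros of a generating function. Preserving a zero-free region one variable at a time is the method of Lee--Yang theory \cite{BB}, and passing from zero-free regions to normal limits is also a known idea \cite{LPRS,MS}. The closest structural result is that of N.~Anari \cite{Anari}. Building on work of Bouchet, he represents random Eulerian tours of digraphs of in- and out-degree two by a stable determinantal polynomial, in order to sample them.

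Section~2 collects what is needed about a single table. Section~3 gives the joint law, the main inequalities and an order estimator. Section~4 finds the range of Pearson's statistic, and Section~5 contains two exact examples.

\section{Contingency Tables and Divergences}

\subsection{Definitions and Notations}

Fix nonnegative integer vectors $(r_i)_{i\in E}$ and $(c_j)_{j\in E}$ with the same sum $N\ge1$. Let $I$ and $J$ be sets of $N$ objects each, of which $r_i$ in $I$ carry the label $i$ and $c_j$ in $J$ carry the label $j$. A bijection $\omega:I\to J$ has the matrix $\Omega_{st}=1(\omega(s)=t)$ and the table $O$, where $O_{ij}$ counts the objects of label $i$ sent to objects of label $j$. If $\omega$ is uniform, $O$ has the hypergeometric law
\[
\QQ(O)=\frac{\prod_ir_i!\,\prod_jc_j!}{N!\,\prod_{i,j}O_{ij}!},\qquad\text{with means }\ \bar O_{ij}=\frac{r_ic_j}N .
\]
Omitting empty rows and columns, put
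\[
\chi^2(O)=\sum_{i,j}\frac{(O_{ij}-\bar O_{ij})^2}{\bar O_{ij}},\qquad
G^2(O)=2\sum_{i,j}O_{ij}\log\frac{O_{ij}}{\bar O_{ij}} .
\]

\begin{definition}
The residual matrix of $O$ is the $I\times J$ matrix
\[
B(O)_{st}=\frac{O_{ij}}{r_ic_j}-\frac1N,\qquad s\text{ of label }i,\quad t\text{ of label }j .
\]
\end{definition}

Its squared entries add up to $\chi^2(O)/N$, which is the $\chi^2$-divergence between $O/N$ and $\bar O/N$. Let $U$ be the matrix with all entries $1/N$. Then $U+B(O)=\EQ[\Omega\mid O]$ is doubly stochastic, and $B(O)$ is its compression to the vectors of sum zero. The columns of $B(O)$ have sum zero and depend only on the label of $s$. With $\|\cdot\|$ the operator norm, it follows that
\begin{equation}\label{B}
\|B(O)\|\le\min\bigl\{1,\sqrt{\chi^2(O)/N}\bigr\},\qquad \operatorname{rank}B(O)\le m-1 .
\end{equation}

\subsection{Basic Properties}

\begin{lemma}\label{minors}
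Let $p(Y)=\det(A-A'YA'')$ for fixed complex matrices $A,A',A''$. Then
\[
\EQ[p(\Omega)\mid O]=p(U+B(O)),\qquad \EQ\,p(\Omega)=p(U),\qquad \EQ\,p(B(O))=p(0).
\]
\end{lemma}

\begin{proof}
The function $p$ is a linear combination of the minors of $Y$, including the empty minor $1$. Call a random matrix \emph{unbiased} if the mean of each minor is the corresponding minor of the mean matrix. A uniform permutation matrix is unbiased: its minors of order at least two have mean zero, as an exchange of two rows shows, and its mean has rank one. This gives the second identity.

Unbiasedness passes to block diagonal matrices with independent blocks and, by the Cauchy--Binet formula, to products of independent matrices. Given $O$, the matrix $\Omega$ is distributed as $R\Omega_0R'$, where $\Omega_0$ is fixed and $R,R'$ are independent uniform label-preserving permutation matrices. This gives the first identity. The third follows by applying the other two to $Y\mapsto p(Y-U)$.
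\end{proof}

\begin{lemma}\label{tails}
For all margins, $\EQ\exp(G^2/(6m^2))\le2$. Moreover $\chi^2\le wG^2$, where $w=N/\min\{c_j:c_j>0\}$.
\end{lemma}

\begin{proof}
Write $G^2=2\sum h_{ij}$ with $h_{ij}=O_{ij}\log(O_{ij}/\bar O_{ij})-O_{ij}+\bar O_{ij}$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial \cite[Theorem 4]{Hoeffding}, so $\EQ e^{tO_{ij}}\le\exp(\bar O_{ij}(e^t-1))$ for real $t$. Chernoff's bound on both tails gives $\QQ(h_{ij}\ge x)\le2e^{-x}$, hence $\EQ e^{h_{ij}/3}\le2$. Convexity gives the first claim. The second follows from $2h_{ij}\ge(O_{ij}-\bar O_{ij})^2/\max\{O_{ij},\bar O_{ij}\}$ and $O_{ij}\le r_i\le w\bar O_{ij}$.
\end{proof}

Call a table \emph{$\delta$-balanced} if all its $2m$ margins are at least $\delta N$. We shall use the classical fact that, for $\delta$-balanced margins and $N\to\infty$, the law of $\chi^2$ under $\QQ$ tends to the chi-square law with $(m-1)^2$ degrees of freedom. By Lemma~\ref{tails} all moments converge too. We also need the following criterion, in which $\cum_j$ is the $j$-th cumulant.

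\begin{lemma}[Janson {\cite[Theorem 1]{Janson}}]\label{janson}
Let $W_n$ have mean $0$, variance $1$ and finite moments. If for some $j_0$ we have $\cum_j(W_n)\to0$ for every $j\ge j_0$, then $W_n$ converges in law to $N(0,1)$.
\end{lemma}

\section{The Tables of a Markov Chain Sample}

Fix $k\ge0$ and $n\ge k+2$. For a string $x\in E^n$ and a word $a\in E^k$, let $O_a(i,j)$ be the number of occurrences of $iaj$ in $x$, and let $N_a=\sum_{i,j}O_a(i,j)$. A \emph{context} is a word $a$ with $N_a\ge1$.

\begin{definition}
The class $\TT$ of $x$ consists of the strings in $E^n$ that have the same first $k+1$ letters as $x$, the same last $k+1$ letters, and the same number of occurrences of each word of length $k+1$. We write $\PP$, $\EE$, $\Var$ for probability, mean and variance under the uniform law on $\TT$.
\end{definition}

Every process in $\mathcal M_k$ gives equal probability to all strings of a class. Hence \emph{$\PP$ is the conditional law of the sample $X_1^n$ given its class, for every chain of order at most $k$}. The margins of each $O_a$ are constant on $\TT$. Let $\QQ$ now denote the law of independent hypergeometric tables with these margins.

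Fix $x\in\TT$, put $L=n-k$, and consider the derived sequence of words $y_t=x_t^{t+k}$, $1\le t\le L$. For each context let
\[
I_a=\{s<L:\ y_s\text{ ends with }a\},\qquad J_a=\{t>1:\ y_t\text{ begins with }a\}.
\]
Both sets have $N_a$ elements. Label $s\in I_a$ by the first letter of $y_s$, and $t\in J_a$ by the last letter of $y_t$. This is the setting of Section~2 for the margins of $O_a$. Let $B_a$ be the $L\times L$ matrix equal to $B(O_a)$ on $I_a\times J_a$ and to zero elsewhere. For a set $F$ of contexts put $B_F=\sum_{a\in F}B_a$. Different blocks occupy disjoint rows and disjoint columns.

\begin{theorem}\label{law}
There is a real $L\times L$ matrix $K$ with $\|K\|\le1$ such that, for every set $F$ of contexts and all values of the tables,
\begin{equation}\label{det}
\boxed{\ \PP\bigl((O_a)_{a\in F}\bigr)=\det(\Id-KB_F)\prod_{a\in F}\QQ(O_a).\ }
\end{equation}
\end{theorem}

\begin{proof}
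Choose independent uniform bijections $\omega_a:I_a\to J_a$. Together they form a bijection $\omega:\{1,\dots,L-1\}\to\{2,\dots,L\}$, with $L\times L$ matrix $\Omega$. The arrows $s\to\omega(s)$ make one path from $1$ to $L$ and possibly some cycles. Thus $\det(\Id-\Omega)$ is $1$ if there is no cycle and $0$ otherwise.

If there is no cycle, then $y_1,y_{\omega(1)},y_{\omega^2(1)},\dots$ are the successive words of a string in $\TT$, whose tables are those of the $\omega_a$. Each string in $\TT$ arises from the same number of bijections, namely $\prod_y\#\{1<t<L:y_t=y\}!$. So conditioning on the absence of cycles produces $\PP$.

Let $P_0$ be the matrix with entries $1/N_a$ on each $I_a\times J_a$ and zero elsewhere. Apply Lemma~\ref{minors} to one block at a time. The probability of no cycle is $\det(\Id-P_0)$, which is positive because $\omega(s)=s+1$ has no cycle. Its conditional probability given $(O_a)_{a\in F}$ is $\det(\Id-P_0-B_F)$. The density of $\PP$ with respect to $\QQ$ on these tables is therefore $\det(\Id-\Gamma B_F)$, where $\Gamma=(\Id-P_0)^{-1}$.

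Let $\Pi$ be the orthogonal projection onto the vectors that vanish at $L$ and have sum zero on each $I_a$. Let $\Pi'$ project onto those that vanish at $1$ and have sum zero on each $J_a$. Since $B_F=\Pi B_F\Pi'$, we obtain \eqref{det} with
\[
K=\Pi'\,\Gamma\,\Pi .
\]
Finally, take $v$ in the range of $\Pi$ and put $z=\Gamma v$, so that $z=P_0z+v$. On each $I_a$ the vector $P_0z$ is constant and equal to the average of $z$ over $J_a$. It is therefore orthogonal to $v$, and $\|z\|^2=\|P_0z\|^2+\|v\|^2$. Splitting $z$ on each $J_a$ into its average and the remainder gives instead $\|z\|^2=|z_1|^2+\|P_0z\|^2+\|\Pi'z\|^2$. Hence $\|Kv\|=\|\Pi'z\|\le\|v\|$.
\end{proof}

By \eqref{B}, the density in \eqref{det} satisfies
\begin{equation}\label{dens}
|\det(\Id-KB_F)-1|\le(1+\|B_F\|)^{(m-1)|F|}-1\le2^{(m-1)|F|}-1 .
\end{equation}
For a bounded number of large balanced tables this recovers Goodman's asymptotic independence. For many sparse tables, $\PP$ and $\QQ$ can be nearly singular (Section~5), and we use the following instead.

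\begin{lemma}\label{zero}
For $a\in F$ let $f_a$ be a complex function of $O_a$ with $\EQ|f_a-1|\le2^{-m}$, and put $Z_F=\EE\prod_{a\in F}f_a$. Then:

(a) $Z_F\ne0$, and $|Z_F/Z_{F\setminus\{a\}}-1|\le\frac12$ for each $a\in F$.

(b) If $H$ is disjoint from $F$ and $\psi$ is a function of $(O_a)_{a\in H}$ with $|\psi|\le1$, then $|\EE[\psi\prod_{a\in F}f_a]|\le2^{(m-1)|H|}|Z_F|$.
\end{lemma}

\begin{proof}
A polynomial $p$ of degree at most $d$ with no zero in $|z|<1$ satisfies $|p(1)|\le2^d|p(0)|$, as its factorization shows. For a complex matrix $Y$ supported on the blocks $I_b\times J_b$ with $b\notin F$, define
\[
p_F(Y)=\EQ\Bigl[\det\bigl(\Id-K(B_F+Y)\bigr)\prod_{a\in F}f_a\Bigr],
\]
so that $Z_F=p_F(0)$. We show by induction on $F$ that $p_F(Y)\ne0$ whenever $\|Y\|<1$. For empty $F$ this holds because $\|KY\|<1$.

Assume it for $F$. Take $a\notin F$, and let $Y$ be supported on the blocks outside $F\cup\{a\}$, with $\|Y\|<1$. For each value of $O_a$, the polynomial $z\mapsto p_F(Y+zB_a)$ has degree at most $\operatorname{rank}B_a\le m-1$. It has no zero in $|z|<1$, since there $\|Y+zB_a\|=\max\{\|Y\|,|z|\,\|B_a\|\}<1$. Thus $|p_F(Y+B_a)|\le2^{m-1}|p_F(Y)|$. By Lemma~\ref{minors}, $\EQ\,p_F(Y+B_a)=p_F(Y)$. Consequently
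\[
|p_{F\cup\{a\}}(Y)-p_F(Y)|=\bigl|\EQ[(f_a-1)\,p_F(Y+B_a)]\bigr|\le\tfrac12|p_F(Y)| .
\]
This completes the induction, and $Y=0$ gives (a).

The mean in (b) equals $\EQ[\psi\,p_F(B_H)]$. The polynomial $z\mapsto p_F(zB_H)$ has degree at most $(m-1)|H|$ and no zero in $|z|<1$, which gives the bound.
\end{proof}

\begin{lemma}\label{taylor}
For $a\in F$ let $f_a(z)$ be a function of $O_a$ that is entire in $z$, with $f_a(0)=1$. Suppose that $b_a>0$ and $\EQ|f_a(z)-1|\le2^{-m}$ for $|z|\le1/b_a$. Then, for $|z|<1/\max b_a$,
\[
\EE\prod_{a\in F}f_a(z)=\exp\sum_{j\ge1}\gamma_jz^j,\qquad\text{where }\ |\gamma_j|\le\sum_{a\in F}b_a^j .
\]
\end{lemma}

\begin{proof}
Number the contexts so that $b_1\le b_2\le\cdots$, and let $Z_l(z)=\EE[f_1(z)\cdots f_l(z)]$. On the disc $|z|\le1/b_l$, Lemma~\ref{zero} applies to the first $l$ functions. There $\log(Z_l/Z_{l-1})$ is holomorphic, vanishes at $0$, and has modulus at most $\log2<1$. By Cauchy's estimate its $j$-th coefficient has modulus at most $b_l^j$. Sum over $l$.
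\end{proof}

\subsection{Local and Global Statistics}

\begin{theorem}\label{main}
Let $n$, $k$ and the class $\TT$ be arbitrary. Let $S=\sum_ag_a(O_a)$ be a sum of real functions over any set of contexts, and put $\mu=\EE S$, $\sigma^2=\Var S$.

(i) If $\sigma>0$, then for an absolute constant $C$,
\begin{equation}\label{BE}
\boxed{\ \sup_x\Bigl|\PP\Bigl(\frac{S-\mu}\sigma\le x\Bigr)-\Phi(x)\Bigr|\le Cm\,8^m\,\frac{\sum_a\EQ|g_a|^3}{\sigma^3}\ }
\end{equation}
where $\Phi$ is the standard normal distribution function.

(ii) If $\EQ\exp(|g_a|/b_a)\le2$ for each $a$, then $|\cum_j(S)|\le j!\sum_a(2^mb_a)^j$ for all $j$, and for $x>0$,
\begin{equation}\label{Bern}
\boxed{\ \PP\Bigl(|S-\mu|>2^{m+2}\Bigl[\sqrt{x\textstyle\sum_ab_a^2}+x\max_ab_a\Bigr]\Bigr)\le2e^{-x}.\ }
\end{equation}

(iii) If each event $A_a$ depends only on $O_a$ and $\QQ(A_a)\le2^{-m-1}$, then
\[
\Bigl|\log\PP(\text{no }A_a\text{ occurs})+\sum_a\PP(A_a)\Bigr|\le2^{2m+1}\sum_a\QQ(A_a)^2 .
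\]
\end{theorem}

Each $g_a$ may first be centred by any constant. Parts (i) and (ii) describe global statistics, and part (iii) describes the largest local one. The moments $\mu$ and $\sigma^2$ require \eqref{det} only for $|F|\le2$. A table takes at most $(n+1)^{m^2}$ values, so for fixed $m$ both moments can be computed exactly in time polynomial in $n$, whatever $k$ is.

\begin{proof}
(ii) Take $f_a(z)=e^{zg_a}$. By convexity, $\EQ|f_a(z)-1|\le|z|b_a$ when $|z|b_a\le1$. Lemma~\ref{taylor}, with $2^mb_a$ in place of $b_a$, gives the cumulant bound. Put $V=\sum(2^mb_a)^2$ and $b=2^m\max b_a$. Then $\log\EE e^{t(S-\mu)}\le2Vt^2$ for $|t|\le1/(2b)$. Chernoff's bound with $|t|=\min\{\sqrt{x/(2V)},1/(2b)\}$ gives \eqref{Bern}.

(iii) Discard empty events and take $f_a(z)=1-z1_{A_a}$, $b_a=2^m\QQ(A_a)\le\frac12$. In Lemma~\ref{taylor} we have $\gamma_1=-\sum\PP(A_a)$ and $\sum_{j\ge2}|\gamma_j|\le2\sum b_a^2$. Put $z=1$.

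(i) Discard the functions that vanish identically. Let $\beta=\sum\EQ|g_a|^3$, $\theta=2^{m+1}$ and $\varphi(t)=\EE e^{\ii t(S-\mu)}$. Fix a real $t\ne0$ and set
\[
b_a=\theta|t|\,(\EQ|g_a|^3)^{1/3},\qquad \Lambda=\sum_ab_a^3=\theta^3|t|^3\beta,
\]
\[
f_a(z)=1+\ii tg_az-\tfrac12t^2g_a^2z^2+\bigl(e^{\ii tg_a}-1-\ii tg_a+\tfrac12t^2g_a^2\bigr)z^3 .
\]
For $|z|\le1/b_a$ we have $\EQ|f_a(z)-1|\le\theta^{-1}+\theta^{-2}/2+\theta^{-3}/6\le2^{-m}$. Also $f_a(1)=e^{\ii tg_a}$, and $f_a(z)=e^{\ii tg_az}+O(z^3)$ near $0$. So Lemma~\ref{taylor} applies to any set $W$ of contexts, with $\gamma_1=\ii t\,\EE S_W$ and $\gamma_2=-\frac12t^2\Var S_W$, where $S_W=\sum_{a\in W}g_a$.

Let $F=\{a:b_a\le\frac12\}$ and $H=\{a:b_a>\frac12\}$, so that $|H|\le8\Lambda$. Taking $W=H$ gives $\frac12t^2\Var S_H\le\sum_Hb_a^2\le2\Lambda$. Taking $W=F$ and $z=1$ gives
\begin{equation}\label{cf}
\EE e^{\ii t(S_F-\EE S_F)}=\exp\bigl(-\tfrac12t^2\Var S_F+\varrho\bigr),\qquad|\varrho|\le2\Lambda .
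\end{equation}
Since $\Var S_F\ge\frac12\sigma^2-\Var S_H$, Lemma~\ref{zero}(b) with $\psi=e^{\ii tS_H}$ yields
\[
|\varphi(t)|\le2^{8(m-1)\Lambda}e^{-t^2\sigma^2/4+4\Lambda}\le e^{-t^2\sigma^2/4+8m\Lambda}.
\]
Hence $|\varphi(t)|\le e^{-t^2\sigma^2/8}$ for $|t|\le T=\sigma^2/(64m\theta^3\beta)$. For such $t$ we claim that
\[
|\varphi(t)-e^{-t^2\sigma^2/2}|\le16\Lambda\,e^{-t^2\sigma^2/8}.
\]
If $\Lambda>\frac18$, this is the triangle inequality. If $\Lambda\le\frac18$, then $H$ is empty and it follows from \eqref{cf}.

By Esseen's smoothing inequality \cite[XVI.3]{Feller}, the left side of \eqref{BE} is at most
\[
\frac1\pi\int_{-T}^T\frac{|\varphi(t)-e^{-t^2\sigma^2/2}|}{|t|}\,dt+\frac{24}{\pi\sqrt{2\pi}\,\sigma T}.
\]
Both terms are at most an absolute constant times $m\theta^3\beta/\sigma^3$.
\end{proof}

\subsection{The Likelihood Ratio and an Order Estimator}

Let $M$ be the number of contexts whose table has at least two nonempty rows and two nonempty columns. For all other contexts $G^2=\chi^2=0$. Let $G_k=\sum_aG^2(O_a)$ be the likelihood ratio statistic, with conditional mean $\mu_k$ and variance $\sigma_k^2$, and put $\alpha_m=24m^22^m$.

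\begin{corollary}\label{LR}
For every class, $\PP\bigl(|G_k-\mu_k|>\alpha_m(\sqrt{Mx}+x)\bigr)\le2e^{-x}$ for $x>0$, and the error in \eqref{BE} is at most $C_mM/\sigma_k^3$, with $C_m$ depending only on $m$. For fixed $m$ and $\varepsilon>0$, the variable $(G_k-\mu_k)/\sigma_k$ is asymptotically $N(0,1)$ along any sequence of classes with $M\to\infty$ and $\sigma_k\ge M^\varepsilon$.
\end{corollary}

\begin{proof}
Use Lemma~\ref{tails} in Theorem~\ref{main}. The $j$-th cumulant of $G_k/\sigma_k$ is $O(M^{1-j\varepsilon})$, so Lemma~\ref{janson} applies.
\end{proof}

Fix $\alpha\in(0,1)$. Given $n\ge2$, let $l=\lfloor\log_2n\rfloor$ and compute all statistics from the first $2^l$ letters. With $x_k=\log(6l^2(k+1)^2/\alpha)$ and $\max\emptyset=-1$, define
\[
\widehat\kappa_n=1+\max\bigl\{0\le k\le2^l-2:\ G_k-\mu_k>\alpha_m(\sqrt{Mx_k}+x_k)\bigr\}.
\]
Like BIC \cite{CS}, this estimator needs no prior bound on the order. In addition it is a lower confidence bound at all sample sizes at once.

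\begin{corollary}
For every chain of finite order $\kappa$, the probability that $\widehat\kappa_n>\kappa$ for some $n$ is at most $\alpha$. If the chain is stationary and ergodic, $\widehat\kappa_n\to\kappa$ almost surely.
\end{corollary}

\begin{proof}
The sum of $2e^{-x_k}$ over all $l$ and $k\ge\kappa$ is less than $\alpha$. This proves the first claim, and by the Borel--Cantelli lemma $\widehat\kappa_n\le\kappa$ eventually. For $k=\kappa-1\ge0$, the ratio $G_k/2^l$ tends to twice the conditional mutual information of $X_0$ and $X_\kappa$ given the letters between them, which is positive. Meanwhile $M\le m^k$, $x_k=O(\log l)$, and $\mu_k$ is bounded by \eqref{dens} and Lemma~\ref{tails}. So $\widehat\kappa_n\ge\kappa$ eventually.
\end{proof}

\section{The Range of the $\chi^2$ Test}

From now on $S=\sum_a\chi^2(O_a)$, with conditional mean $\mu$ and variance $\sigma^2$.

\subsection{A Lower Bound for the Variance}

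Dependence between the tables could cause cancellation in $S$. To limit it, call a function $u_a$ of $O_a$ \emph{neutral} if $\EE[u_a\mid O_b,\,b\ne a]=0$. Neutral functions of different contexts are centred and orthogonal, and $\EE[u_aS]=\EE[u_a\chi^2(O_a)]$. By Bessel's inequality,
\begin{equation}\label{bessel}
\sigma^2\ge\sum_av_a,\qquad v_a=\sup_{u_a\text{ neutral}}\frac{(\EE[u_a\chi^2(O_a)])^2}{\EE u_a^2},
\end{equation}
where $0/0=0$. Call a table \emph{rich} if two of its rows and two of its columns have totals greater than $2m$.

\begin{lemma}\label{var}
(a) If $O_a$ is rich, then $v_a\ge N_a^{-C_m}$, where $C_m$ depends only on $m$.

(b) For $\delta>0$ there is $N_0=N_0(m,\delta)$ such that $v_a\ge1$ whenever $O_a$ is $\delta$-balanced and $N_a\ge N_0$.
\end{lemma}

\begin{proof}
Write $N=N_a$.

(a) Some value $O^0$ of the table has $\PP(O^0)\ge(N+1)^{-m^2}$. Its cells of size at least $3$ do not all lie in one row, nor all in one column. So two of them, $(i,j)$ and $(i',j')$, have $i\ne i'$ and $j\ne j'$. For $0\le l\le3$ obtain $O^l$ by subtracting $l$ from these cells and adding $l$ to $(i,j')$ and $(i',j)$. Then $\QQ(O^{l+1})\ge N^{-2}\QQ(O^l)$, and $\QQ(O^0)\ge2^{1-m}\PP(O^0)$ by \eqref{dens}. Hence the two functions
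\[
u_l=\frac{1(O_a=O^{l-1})}{\QQ(O^{l-1})}-2\,\frac{1(O_a=O^l)}{\QQ(O^l)}+\frac{1(O_a=O^{l+1})}{\QQ(O^{l+1})},\qquad l=1,2,
\]
are bounded by a power of $N$ depending only on $m$. The matrices $B(O^l)$ move along a direction of rank one. So the determinant in \eqref{det} is affine in $l$, whatever the other tables are, and $u_1,u_2$ are neutral.

Write $\PP(O^l)/\QQ(O^l)=d_0+d_1l$ and $\chi^2(O^l)=q_0+q_1l+q_2l^2$. Here $d_0\ge(N+1)^{-m^2}$. The coefficient $q_2$ is the sum of $1/\bar O$ over the four cells, so $q_2\ge4/N$ and $|q_1|\le2Nq_2$. The numbers $z_l=\EE[u_l\chi^2]$ equal $2q_2d_0+2q_1d_1+6q_2d_1l$, whence
\[
2q_2d_0=2z_1-z_2-\frac{q_1}{3q_2}(z_2-z_1).
\]
Thus $\max\{|z_1|,|z_2|\}\ge2q_2d_0/(3+2N)$, which proves (a).

(b) For large $N$ all margins are at least $2$. Consider
\[
u=N\Bigl[\sum_{i,j}\frac{O_{ij}(O_{ij}-1)}{(r_i-1)(c_j-1)}-\frac N{N-1}\Bigr],
\]
an unbiased version of $\chi^2$, akin to the $U$-statistics used for independent data in \cite{CDKS}. We show that it is neutral. For distinct $t,t'\in J_a$, put $\psi(t,t')=\frac1{c_j-1}-\frac1{N-1}$ if both have the same label $j$, and $\psi(t,t')=-\frac1{N-1}$ otherwise. Then $\psi$ is symmetric and $\sum_{t'\ne t}\psi(t,t')=0$. Also $u$ is the sum of $N\psi(\omega(s),\omega(s'))/(r_i-1)$ over the ordered pairs of distinct $s,s'\in I_a$ with a common label $i$.

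In the proof of Theorem~\ref{law}, add the arrow $L\to1$, so that we are conditioning on $\omega$ being a cyclic permutation. Condition also on all $\omega_b$ with $b\ne a$. Let $\rho(t)$ be the first element of $I_a$ reached from $t\in J_a$, possibly $t$ itself. Then $\rho:J_a\to I_a$ is a fixed bijection, and $\rho\circ\omega_a$ is a uniform $N$-cycle. Put $t_0=\rho^{-1}(s)$ and $t_0'=\rho^{-1}(s')$. The pair $(\omega(s),\omega(s'))$ is uniform on the pairs of distinct $t,t'$ with
\[
t\ne t_0,\qquad t'\ne t_0',\qquad (t,t')\ne(t_0',t_0),
\]
since each of these extends to $(N-3)!$ cycles. By inclusion and exclusion, the sum of $\psi$ over these pairs is $\psi(t_0,t_0')-\psi(t_0',t_0)=0$. So $u$ is neutral.

Now let $N\to\infty$ and put $Z=O-\bar O$. We have
\[
O(O-1)=\bar O(\bar O-1)+(2\bar O-1)Z+Z^2
\]
in each cell, and $N\bar O_{ij}/((r_i-1)(c_j-1))$ differs from $1$ by at most a constant times $1/N$. Moreover $\sum Z_{ij}=0$ and $\sum|Z_{ij}|\le\sqrt{N\chi^2}$. So $u-\chi^2$ is a constant plus a remainder bounded by a multiple of $\chi^2/N+\sqrt{\chi^2/N}$. By \eqref{B}, \eqref{dens} and the classical limit, the moments of $\chi^2$ under $\PP$ tend to those of the chi-square law with $(m-1)^2$ degrees of freedom, uniformly over the classes considered. Since $\EE u=0$, we get $u=\chi^2-\EE\chi^2+o(1)$ in $L^2(\PP)$. The ratio in \eqref{bessel} therefore tends to $2(m-1)^2>1$.
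\end{proof}

For instance, suppose that no table holds more than $R$ observations and that $M'$ tables are rich. Then the error in \eqref{BE} is at most $C(m,R)\,M/M'^{3/2}$. This bound is read off the margins and holds for every chain.

\subsection{The Critical Order}

Let $\mathbb X$ be a stationary chain of order $\kappa$ with all transition probabilities positive, as in \cite{BGR}. Extend it to all integer times, write $\mathbb P$ for its law, and let $\pi(w)$ be the probability of a word $w$. Below, $c$ and $C$ denote positive constants that do not depend on $n$ or $k$. For any set $D$ of positions outside $[s,t]$,
\begin{equation}\label{FE}
C^{-1}\pi(w)\le\mathbb P(X_s^t=w\mid X_u,\ u\in D)\le C\pi(w).
\end{equation}
Indeed, given all other letters, this probability is proportional to a product of transition probabilities that differs from $\pi(w)$ only in a bounded number of factors. In particular, for some $\delta>0$, every letter has conditional probability at least $\delta$ given any other letters. Thus $\pi(w)\le(1-\delta)^{|w|}$ and $\pi(wj),\pi(jw)\ge\delta\pi(w)$. By \eqref{FE} and subadditivity, the R\'enyi entropy rate
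\[
h=-\lim_{k\to\infty}\frac1{2k}\log\sum_{a\in E^k}\pi(a)^3
\]
exists, and $0<h\le\log m$.

\begin{theorem}\label{range}
Fix such a chain and $\varepsilon\in(0,1)$. Let $n\to\infty$, let $\kappa\le k=k_n\le n-2$, and put
\[
\boxed{\ k_n^*=\frac{3\log n}{2h}.\ }
\]

(i) If $k\le(1-\varepsilon)k_n^*$, the Kolmogorov distance between the conditional law of $S$ given $\TT$ and the gamma law with mean $\mu$ and variance $\sigma^2$ tends to zero in probability. If also $k\to\infty$, the same holds for the normal law $N(\mu,\sigma^2)$.

(ii) If $k\ge(1+\varepsilon)k_n^*$, then $\mathbb P(\sigma=0)\to1$.
\end{theorem}

\begin{proof}
Put $\lambda_a=n\pi(a)$. We write w.h.p.\ for ``with $\mathbb P$-probability tending to one''.

(ii) Here $\sum\lambda_a^3\le e^{-ck}$ for large $n$. By \eqref{FE}, the probability that some word of length $k$ has three disjoint occurrences is at most $C\sum\lambda_a^3$. If two occurrences start at $t$ and $t+s$ with $0<s<k$, then $X_t^{t+s-1}$ determines the next $k$ letters. So overlapping occurrences have probability at most $Ck\max\lambda_a\le Cke^{-ck/3}$. Hence w.h.p.\ every $N_a\le2$. For such tables $\chi^2$ is determined by the margins.

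(i) Passing to subsequences, we may assume that $k$ is constant or tends to infinity. If $k$ is constant, the ergodic theorem makes all tables large and balanced. By \eqref{dens}, the density of $\PP$ with respect to $\QQ$ is bounded and tends to $1$ in $\QQ$-probability. So the conditional law of $S$ converges, with its moments, to a chi-square law, which is a gamma law.

Let $k\to\infty$. Each successive occurrence of $a$ is followed by $j$ with conditional probability at least $\delta$. So the probability that fewer than $\delta N/2$ of the first $N$ occurrences are followed by $j$ is at most $e^{-\delta N/8}$. The same holds for preceding letters, with time reversed. Sum over $a$, $j$ and $N\ge C_1k$, with $C_1$ large. W.h.p.,
\begin{equation}\label{bal}
\text{every table with $N_a\ge C_1k$ is $(\delta/2)$-balanced.}
\end{equation}
On this event $w\le Ck$ in Lemma~\ref{tails} for every table. Theorem~\ref{main}(ii) then gives $|\cum_j(S)|\le j!\,m^k(Ck)^j$. It is therefore enough to prove that
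\begin{equation}\label{goal}
\sigma^2\ge e^{ck}\quad\text{w.h.p.}
\end{equation}
Indeed, Lemma~\ref{janson} then gives normality along every sequence of classes satisfying \eqref{bal} and \eqref{goal}. Since $S\ge0$, normality forces $\mu/\sigma\to\infty$, so the matching gamma law is asymptotically normal as well.

With $\zeta=\varepsilon h$ we have $\sum\lambda_a^3\ge e^{\zeta k}$ for large $n$. Let $\mathcal H=\{a:\lambda_a\ge1/k\}$, and let $\xi\in(0,\log m)$ be a small constant, fixed in Case II. Cut the sample into $n'=\lfloor n/(k+2)\rfloor$ blocks of length $k+2$ and a remainder.

\medskip
\noindent\textbf{\textit{Case I:}} $|\mathcal H|\ge e^{\xi k}$.

By \eqref{FE}, the law of each block given the earlier ones dominates $\pi/C$. So on a larger space there are i.i.d.\ variables, equal to each $w\in E^{k+2}$ with probability $\pi(w)/C$ and blank otherwise, that agree with the corresponding blocks when not blank. Keep the first $\nu$ of them, where $\nu$ is an independent Poisson variable of mean $n'/2$. W.h.p.\ $\nu\le n'$.

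For $a\in\mathcal H$, the numbers of copies of $1a1$ and of $2a2$ among them are independent Poisson variables with means at least $c/k^2$. Both exceed $2m$ with probability at least $k^{-C}$, independently for different $a$. Hence w.h.p.\ at least $\frac12e^{\xi k}k^{-C}$ tables are rich. Under \eqref{bal}, each rich table has $v_a\ge k^{-C}$, by one part or the other of Lemma~\ref{var}. Now \eqref{bessel} gives \eqref{goal}.

\medskip
\noindent\textbf{\textit{Case II:}} $|\mathcal H|<e^{\xi k}$.

There may now be no rich table, and we use words that occur exactly three times. Let $s=\lceil\xi k/\log m\rceil$. If some $\lambda_a\ge\delta^{-s}$, then all $m^s$ words sharing the first $k-s$ letters of $a$ would lie in $\mathcal H$, which is impossible. So, for $\xi$ small enough and $k$ large,
\[
\sum_{a\in\mathcal H}\lambda_a^3\le e^{\xi k}\delta^{-3s}\le\tfrac14e^{\zeta k}.
\]
At most $m^{\sqrt k+1}$ words have a period of length at most $\sqrt k$. Hence the set $\mathcal A$ of words with $\lambda_a<1/k$ and no such period satisfies
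\[
\tfrac12e^{\zeta k}\le\sum_{a\in\mathcal A}\lambda_a^3\le n .
\]

Put $q=\lfloor e^{\zeta k/5}\rfloor\le(2n)^{1/5}$ and $\ell=\lfloor n'/(2q)\rfloor$, so that $\ell\to\infty$. Form $q$ consecutive \emph{stretches} of $2\ell$ blocks each. Call the even-numbered blocks \emph{slots}, and call the middle $k$ letters of a slot its \emph{core}. For $a\in\mathcal A$, the numbers $p_a=\ell\pi(a)$ are less than $1/k$, and
\[
\sum_{a\in\mathcal A}p_a^3\ge\frac{c\,e^{\zeta k}}{(qk)^3}\ge q
\]
for large $k$. So, given a small constant $\gamma\in(0,\frac12)$, we can choose disjoint sets $\mathcal A_1,\dots,\mathcal A_q\subset\mathcal A$ with $\gamma\le\sum_{a\in\mathcal A_l}p_a^3\le2\gamma$.

Call stretch $l$ \emph{active} if exactly one triple of its slots has a common core belonging to $\mathcal A_l$. In that case display these three cores and let $\tau_l$ be the switch
\[
u\,a\,v\,a\,v'\,a\,u'\ \longmapsto\ u\,a\,v'\,a\,v\,a\,u',
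\]
of the kind used in \cite{DF}. Otherwise let $\tau_l$ do nothing. The lengths of $av$ and $av'$ are multiples of $2(k+2)$, so the switch only permutes the cores of the slots of stretch $l$. Thus the $\tau_l$ are commuting involutions.

Each window of length $k+1$ lies in exactly one of $ua$, $ava$, $av'a$, $au'$. The same is true of the windows of length $k+2$, except the three centred on the displayed cores. So $\tau_l$ preserves $\TT$ and changes only the table $O_a$. As the sets $\mathcal A_l$ are disjoint, different switches change different tables. The variance of $S$ on an orbit of the group generated by the switches is therefore $\frac14\sum_l(S\circ\tau_l-S)^2$.

Call an active stretch \emph{promising} if its three slots read $1a1$, $2a2$, $2a2$ in that order, and \emph{good} if moreover $a$ occurs nowhere else in the sample. For a good stretch, $\tau_l$ changes $O_a$ from $\left(\begin{smallmatrix}1&0\\0&2\end{smallmatrix}\right)$ to $\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$, and $\chi^2$ from $3$ to $\frac34$. Since $\frac14(\frac94)^2>1$, the law of total variance gives
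\begin{equation}\label{good}
\sigma^2\ge\EE[\text{number of good stretches}].
\end{equation}

It remains to count. For $a\in\mathcal A_l$ and a triple of slots in stretch $l$, let $V$ be the event that they read $1a1$, $2a2$, $2a2$. By \eqref{FE}, given the earlier stretches, $V$ has probability between $c\pi(a)^3$ and $C\pi(a)^3$. The sum over all $a\in\mathcal A_l$ and all triples lies between $c\gamma$ and $C\gamma$, with constants independent of $\gamma$. Given $V$ as well, a second triple with a common core in $\mathcal A_l$ has probability at most $C(p_a+\gamma)$. Fix $\gamma$ so small that this is at most $\frac12$ for large $k$. Each stretch is then promising with conditional probability at least $c\gamma/2$. So w.h.p.\ there are at least $c\gamma q/4$ promising stretches.

Given $V$, an occurrence of $a$ that avoids the three slots has probability at most $C\lambda_a\le C/k$. Any further occurrence that meets one of these slots meets only that one. It is shifted from the core by more than $\sqrt k$, because $a$ has no short period. It therefore prescribes at least $\sqrt k-1$ consecutive letters outside the three slots. Such occurrences have total probability at most $Ck(1-\delta)^{\sqrt k}$. So the expected number of stretches that are promising but not good is $o(q)$.

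Hence w.h.p.\ at least $c'q$ stretches are good, for some $c'>0$. By Markov's inequality, w.h.p.\ the conditional probability of this event given $\TT$ is at least $\frac12$. Then \eqref{good} gives $\sigma^2\ge c'q/2$, which proves \eqref{goal}.
\end{proof}

\section{Numerical Examples}

Both examples are exact computations.

\medskip
\noindent\textbf{Case I: one table.} Take $k=0$ and $x=1122$. The class is $\{1122,1212\}$, and $\det(\Id-P_0)=\frac13$.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c||c|c|c|c|c|}
\hline
string & table & $\chi^2$ & $\QQ$ & $\det(\Id-KB)$ & $\PP$\\
\hline\hline
$1122$ & $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ & $3/4$ & $2/3$ & $3/4$ & $1/2$\\
\hline
$1212$ & $\left(\begin{smallmatrix}0&2\\1&0\end{smallmatrix}\right)$ & $3$ & $1/3$ & $3/2$ & $1/2$\\
\hline
\end{tabular}
\end{center}

\medskip
\noindent\textbf{Case II: many sparse tables.} Theorem~\ref{main} uses $m$ only as a bound on the number of nonempty rows and columns of a table. It therefore also covers large alphabets with bounded branching. Take $k=1$, distinct letters $a_l,b_l,c_l,d_l$, and
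\[
x=d_0\,w_1w_2\cdots w_M,\qquad w_l=a_l\,c_lb_l\,a_l\,d_lb_l\,a_l\,d_l .
\]
The class consists of the $2^M$ strings obtained by exchanging $c_lb_l$ with $d_lb_l$ in some of the $w_l$. Only the contexts $a_l$ contribute to $S$, each with the value $3$ or $\frac34$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c|c|}
\hline
law & probability of $\chi^2(O_{a_l})=3$ & mean of $S$ & variance of $S$\\
\hline\hline
$\PP$ & $1/2$ & $15M/8$ & $81M/64$\\
\hline
$\QQ$ & $1/3$ & $3M/2$ & $9M/8$\\
\hline
\end{tabular}
\end{center}

On this class, a test calibrated by independent hypergeometric tables rejects the true hypothesis with probability tending to one. So the determinant cannot be left out of $\mu$ and $\sigma$ in general. Under $\PP$ the statistic is an affine function of a binomial variable, so the rate $M^{-1/2}$ given by \eqref{BE} cannot be improved.

\section{Conclusion}

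The theory of Anderson and Goodman treats the local tables of a Markov sample as independent, which is justified when they are few and large. We have shown what replaces this when they are many and sparse. The dependence can shift the mean and the variance, and both can be computed. Once this is done, sums over the tables satisfy the classical inequalities for independent variables, uniformly in the chain, the order and the sample size. For a fixed positive chain, the resulting calibration of Pearson's test is valid up to the order $3\log n/(2h)$, to first order, after which the statistic degenerates.

These results concern the null law, and we make no claim of optimal power. We have not determined the best dependence of the constants on $m$, nor whether $\mu$ and $\sigma$ may be replaced by their hypergeometric values when the chain is fixed and positive.

\end{document}
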